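\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\sP}{\mathsf P}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf 1}
\newcommand{\gn}[1]{\Vert #1\Vert_{G}}
\newcommand{\en}[1]{\Vert #1\Vert_{2}}
\newcommand{\pn}[1]{\Vert #1\Vert_{+}}

\title{Survival Analysis with Graph-Based Regularization\\ under Outcome Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a sparse Cox model whose $p$ predictors are linked by a graph. Xie, He, Keskinocak and Xie bounded the error of the graph-regularized partial likelihood estimator for $n\gtrsim p^2\log p$ independent subjects. We allow entry times, censoring and time-varying covariates to respond to the outcomes recorded so far. The same estimator then has error $O(\sqrt{(\cS+K)/n})$ once $n\gtrsim \cS+K$. Here $\cS$ is a graph sparsity, logarithmic in $p$, and $K$ bounds the variation of each subject's covariate and at-risk paths. No choice of the regularization parameter removes the term $K$, and the estimator can be inconsistent when $K$ is of order $n$. We then construct an estimator with the same regularizer that compares each failure only with subjects enrolled earlier. It takes $O(\log n)$ proximal steps and has error $O(\sqrt{\cS/n})$ with no restriction on $K$. Thus the rate for independent data remains attainable under feedback, although the partial likelihood does not attain it.
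\end{abstract}

\section{Introduction}\label{sec:intro}

Survival studies often record many correlated predictors, of which only a few affect the hazard. When the dependence among the predictors is described by a graph, it is natural to select whole neighborhoods at once. A regularizer that does so was proposed for linear regression in \cite{yuliu}, as a case of the latent group lasso \cite{ojv}. Xie, He, Keskinocak and Xie \cite{xie} brought it to the Cox model \cite{cox}, with organ transplantation as the application. Their main theorem bounds the recovery error for independent subjects. It requires the true support to be a union of connected components of the graph, and it is informative only when $n\gtrsim p^2\log p$.

A clinical program, however, learns from its own records. If an excess of grafts has failed in the third month, later patients may be treated differently in their third month. We call any such dependence of the design on earlier outcomes \emph{feedback}. Feedback is compatible with the proportional hazards model for every patient, but it undermines the partial likelihood. A failure is compared with everyone who is at risk at the same time since entry, including later patients whose covariates were set in response to that failure. This paper determines how much accuracy is lost in this way and shows how to recover it.

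Regularized Cox regression has a large literature. In \cite{huang}, the lasso is shown to have error of order $\sqrt{s_0\log p/n}$ for $s_0$ nonzero coefficients and bounded time-varying covariates, provided $n\gtrsim s_0^2\log p$. Other oracle inequalities are given in \cite{kongnan} for the lasso, in \cite{bradicsong} for group penalties that may overlap, and in \cite{xiao} for the weighted group lasso under misspecification. In \cite{sun}, the graph enters through a Laplacian penalty. These analyses use either independent subjects or a martingale structure in the time since entry. Neither is available under feedback.

We prove three results.
\begin{enumerate}
\item The estimator of \cite{xie} has error $O(\sqrt{(\cS+K)/n})$ under feedback as soon as $n\gtrsim\cS+K$ (Theorem~\ref{thm:pl}). The support need not be a union of components. For independent subjects with constant covariates we have $K=1$, and $\cS$ replaces both the $p\log p$ in the squared error bound of \cite{xie} and the $p^2\log p$ in its sample size.
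\item Neither term can be removed (Theorem~\ref{thm:lower}). A single revision of the treatment schedule can force an error of order $\sqrt{K/n}$ for all values of the regularization parameter at once.
\item A different estimating function, combined with the same regularizer, has error $O(\sqrt{\cS/n})$ for every $K$, including $K=\infty$ (Theorem~\ref{thm:new}).
\end{enumerate}

Section~\ref{sec:prelim} sets up the model, and Section~\ref{sec:method} defines the two estimators. Section~\ref{sec:theory} states the guarantees and compares them with earlier ones. Section~\ref{sec:conclusion} discusses limitations. The proofs are in the appendix.

\subsection{Earlier Work on Feedback}

With staggered entry, the Cox score is in general not a martingale in calendar time. Its large-sample behavior is described in \cite{sellke,bilias}. The closest work to our setting is \cite{luo}, where allocation may depend on observed responses. It is pointed out there that the martingale argument in time since entry then fails too, and an asymptotic theory is developed in fixed dimension. Bandit algorithms based on the partial likelihood are studied in \cite{xulusong}. We are not aware of published high-dimensional error bounds for Cox regression with feedback through time-varying covariates.

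Our estimating function borrows from panel data econometrics. In \cite{chamberlain,wooldridge}, a multiplicative nuisance effect is eliminated under feedback by dividing each response by its regression function and differencing. We apply this idea along the order of enrollment, with the baseline hazard as the nuisance effect. Inverse exponential weights also underlie interaction screening for Ising models \cite{vuffray}. The decreasing penalty in our algorithm follows the homotopy method of \cite{xiaozhang}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Cox Model with Feedback}

Let $(\mathcal F_s)_{s\ge0}$ be a filtration in calendar time satisfying the usual conditions. There are $n\ge2$ subjects, who enter at finite stopping times $e_1\le\dots\le e_n$. We call $t=s-e_i$ the \emph{age} of subject $i$ and, as in \cite{xie}, restrict ages to $(0,1]$. Subject $i$ has an at-risk indicator $Y_i(t)\in\{0,1\}$, a covariate $x_i(t)\in\R^p$, and a failure counting process $N_i(t)$ with at most one jump. We set $Y_i$ and $x_i$ to zero outside $(0,1]$.

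The processes $s\mapsto Y_i(s-e_i)$ and $s\mapsto x_i(s-e_i)$ are left-continuous and adapted, so they may depend on everything observed before time $s$. The processes $s\mapsto N_i(s-e_i)$ have no common jumps. Their $(\mathcal F_s)$-intensities, at age $t=s-e_i$, are
\begin{equation}\label{eq:model}
Y_i(t)\,w_i(t)\,h_0(t),\qquad w_i(t)=\exp\{\beta_0^\top x_i(t)\}.
\end{equation}
The baseline hazard $h_0$ is deterministic and unknown, and $H_0(t)=\int_0^th_0$. Independent sampling is a special case, with all $e_i=0$.

\subsection{Partial Likelihood Function}

The partial log-likelihood is the concave function
\[
\ell(\beta)=\sum_{i=1}^n\int_0^1\Big\{\beta^\top x_i(t)-\log\sum_{j=1}^nY_j(t)e^{\beta^\top x_j(t)}\Big\}\,dN_i(t).
\]
Put $W=\sum_iY_iw_i$ and $\bar x=\sum_iY_iw_ix_i/W$, with $0/0=0$. Let $dM_i=dN_i-Y_iw_i\,dH_0$ and $\bar M=\sum_iM_i$. Then
\begin{equation}\label{eq:score}
\nabla\ell(\beta_0)=\sum_{i=1}^n\int_0^1x_i\,dM_i-\int_0^1\bar x\,d\bar M .
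\end{equation}
The first term is a martingale integral in calendar time. The second need not be, because $\bar x(t)$ involves subjects who reach age $t$ after the failure has been observed.

\section{Graph-Based Regularization under Feedback}\label{sec:method}

Let $G$ be a fixed undirected graph on $\{1,\dots,p\}$. Let $\cN_k$ consist of node $k$ and its neighbors, and put $d_k=|\cN_k|$. For positive weights $\tau_k$, the norm used in \cite{yuliu,xie} is
\[
\gn{\beta}=\min\Big\{\sum_{k=1}^p\tau_k\en{V^{(k)}}:\ \sum_{k=1}^pV^{(k)}=\beta,\ \operatorname{supp}V^{(k)}\subseteq\cN_k\Big\}.
\]
The estimator of \cite{xie} is any
\begin{equation}\label{eq:pl}
\widehat\beta\in\arg\min_{\beta\in\R^p}\big\{-\ell(\beta)/n+\lambda\gn{\beta}\big\}.
\end{equation}

For the second estimator, let $m=\lceil n^{1/3}\rceil$. Let $\mathcal P_i(t)$ consist of the $m$ largest indices $j<i$ with $Y_j(t)=1$, or of all such indices if there are fewer than $m$. For processes $f=(f_1,\dots,f_n)$, define
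\[
(\sP f)_i(t)=\frac1m\sum_{j\in\mathcal P_i(t)}f_j(t),\qquad z_i=x_i-(\sP x)_i .
\]
Write $[u]_L=\max\{-L,\min\{u,L\}\}$. In place of the score we use
\begin{equation}\label{eq:psi}
\Psi(\beta)=\frac1n\sum_{i=1}^n\int_0^1z_i(t)\exp\{-[\beta^\top x_i(t)]_L\}\,dN_i(t).
\end{equation}

\begin{remark}[Motivation for the Estimating Function]
Subjects $j<i$ reach age $t$ no later than subject $i$. Hence $z_i$ is left-continuous and adapted in calendar time, and so predictable. If $L$ is large enough, the weight in $\Psi(\beta_0)$ cancels the factor $w_i$ in \eqref{eq:model}. Thus $n\Psi(\beta_0)$ is a martingale integral plus $\int\sum_iY_iz_i\,dH_0$. At each age the sum $\sum_iY_iz_i$ telescopes and leaves at most $m$ terms, however the covariates were chosen.
\end{remark}

The function $\Psi$ is in general not a gradient, so we define the estimator by an iteration. Given $b,\eta,\lambda_*>0$ and $\gamma\in(0,1)$, set $\beta^{(0)}=0$ and $\lambda_j=b(1-\gamma)^j$. As long as $\lambda_j\ge\lambda_*$, compute
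\begin{equation}\label{eq:iter}
\beta^{(j+1)}=\arg\min_{\en{\beta}\le b}\Big\{\tfrac12\en{\beta-\beta^{(j)}-\eta\Psi(\beta^{(j)})}^2+\lambda_j\gn{\beta}\Big\}.
\end{equation}
The estimator $\widetilde\beta$ is the last iterate. Each step is a strongly convex program.

\section{Theoretical Guarantees}\label{sec:theory}

Fix $\alpha\in(0,1)$ and deterministic weights with
\begin{equation}\label{eq:weights}
\tau_k^2\ge d_k+\log(p/\alpha),\qquad k=1,\dots,p.
\end{equation}
Let $J_0$ be the support of $\beta_0$, and let $J$ be the union of the neighborhoods that meet $J_0$. The \emph{graph sparsity} is
\[
\cS=\min\Big\{\sum_{k\in\mathcal K}\tau_k^2:\ \mathcal K\neq\emptyset,\ J\subseteq\bigcup_{k\in\mathcal K}\cN_k\Big\}.
\]
If $J_0$ is a nonempty union of components, as in \cite{xie}, then $J=J_0$ and $\cS\le\sum_{k\in J_0}\tau_k^2$. With equality in \eqref{eq:weights}, a support formed by $s$ isolated cliques of size $d$ has $\cS=s\{d+\log(p/\alpha)\}$.

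Let $\xi_J$ agree with $\xi$ on $J$ and vanish elsewhere. For $a\ge0$, define the cone
\[
\cC(a)=\{\xi:\ \gn{\xi_{J^c}}\le3\gn{\xi_J}+a\en{\xi}\}.
\]
Write $\TV$ for total variation on $(0,1]$. For $K\in[1,\infty]$, put
\[
\bar u_i(v)=\sup_t|v^\top x_i(t)|+K^{-1}\TV(v^\top x_i),
\]
where the second term is omitted if $K=\infty$. Let $\mathcal G_i(t)$ be generated by $(Y_j(t),x_j(t))$, $j\le i$.

\begin{assumption}[Assumptions for the hazard]\label{as:model}
Model \eqref{eq:model} holds, $H_0(1)\le H$, and $|\beta_0^\top x_i(t)|\le B$ for all $i$ and $t$.
\end{assumption}

\begin{assumption}[Assumptions for the design, given $K$ and $a$]\label{as:design}
There are $\sigma,R>0$ and $\kappa\in(0,1]$ such that:
\begin{enumerate}
\item $\E\exp\{\sum_{i\in I}\bar u_i(v)^2/\sigma^2\}\le2^{|I|}$ for all unit vectors $v$ and all $I\subseteq\{1,\dots,n\}$.
\item $\TV(Y_i)\le K$ and $\TV(\beta_0^\top x_i)\le K$ for all $i$.
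\item For each unit vector $v\in\cC(a)$ there is a deterministic function $\iota_v\ge0$ with $\int\iota_v\,dH_0\ge\kappa$ such that, for each $t$, almost surely
\[
\frac1n\sum_{i=1}^n\min_{y\in\R}\E\Big[Y_i(t)\big([v^\top x_i(t)]_R-y\big)^2\,\Big|\,\mathcal G_{i-1}(t)\Big]\ge\iota_v(t).
\]
\end{enumerate}
\end{assumption}

Part (1) is a sub-Gaussian tail condition, and part (2) is void when $K=\infty$. Part (3) is a restricted eigenvalue condition on the variation in each covariate that earlier subjects do not determine.

For an example, let $x_i(t)=\zeta_i+\mu_i(t)$, with follow-up until failure or age $1$. Let the $\zeta_i$ be fresh independent sub-Gaussian vectors with covariance bounded below. Let the schedule $\mu_i(\cdot)$, with $\en{\mu_i(t)}\le1$, be chosen at entry from the records of earlier subjects by any rule. If Assumption~\ref{as:model} holds, then so does Assumption~\ref{as:design}, with $K=\infty$, every $a$, and constants that do not depend on the rule.

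\begin{theorem}[Finite Sample Bound for the Partial Likelihood]\label{thm:pl}
Let Assumptions~\ref{as:model} and \ref{as:design} hold with $K<\infty$ and $a=\sqrt{K-1}$, and fix $\pi\in(0,1]$. There are $C_1,C_2$, depending only on $B,H,\sigma,R,\pi$, with the following property. If $\lambda=C_1/\sqrt n$ and $n\ge C_2(\cS+K)/\kappa^3$, then every solution of \eqref{eq:pl} satisfies
\[
\en{\widehat\beta-\beta_0}\le\frac{C_2}{\kappa}\sqrt{\frac{\cS+K}{n}}
\]
with probability at least $1-\alpha-\PP\{\inf_t\sum_iY_i(t)<\pi n\}$.
\end{theorem}

The cost $K$ of feedback is added to $\cS$ rather than multiplied by it, and $\lambda$ does not depend on $K$.

\begin{remark}[Comparison with Earlier Bounds]
In \cite{xie} the subjects are i.i.d., with constant covariates satisfying $\Vert x\Vert_1\le M_0$. Let $\kappa_0$ be the constant in Assumption 2(2) there, and put $\kappa_1=\kappa_0\tau_{\min}^2$. Theorem 1 of \cite{xie} gives the error bound $12\lambda\tau_{\min}/\kappa_1$, with failure probability
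\[
pD\exp(-cn\lambda^2\tau_{\min}^2/p)+p^2D'\exp(-c'n\kappa_1^2/p^2).
\]
At best this is an error of order $\kappa_1^{-1}\sqrt{p\log p/n}$, for $n\gtrsim p^2\log p/\kappa_1^2$.

Those assumptions imply ours with $K=1$, $R=M_0$, $\sigma=2M_0$ and $B=M_0\Vert\beta_0\Vert_\infty$. Indeed, $\cC(0)$ is the cone of \cite{xie} for the index set $J_0$. With $I(\beta_0)$ the Fisher information, we can take $\int\iota_v\,dH_0\ge e^{-B}v^\top I(\beta_0)v\ge e^{-B}\kappa_1/8$ on that cone. The last probability in Theorem~\ref{thm:pl} is exponentially small in $n$ for $\pi=\PP\{Y\equiv1\}/2$.

For the graph without edges and $K=1$, we obtain the rate $\sqrt{s_0\log p/n}$ of \cite{huang} once $n\gtrsim s_0\log p$. Unlike \cite{huang}, we assume a bounded linear predictor.
\end{remark}

\begin{theorem}[Lower Bounds]\label{thm:lower}
There are absolute constants $K_0,c>0$ for which the following hold. In both parts, Assumptions~\ref{as:model} and \ref{as:design} are satisfied for every $a$, with absolute constants $B,H,\sigma,R,\kappa$.
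\begin{enumerate}
\item[(a)] For all integers $K_0\le K\le n$ there is a design with this $K$, with $p=1$, $\beta_0=1$ and binary covariates, such that with probability at least $1/2$ we have $\inf_t\sum_iY_i(t)\ge cn$ and
\[
|\widehat\beta-\beta_0|\ge c\sqrt{K/n}\quad\text{simultaneously for all }\lambda>0 .
\]
\item[(b)] Let $G$ consist of disjoint cliques of size $d$, let $1\le s\le p/(2d)$, and put $\cS_*=s\{d+\log(p/(sd))\}$. Suppose $n\ge\cS_*\log n$. For every estimator there are a $\beta_0$ supported on $s$ cliques, with $\en{\beta_0}\le1$, and an i.i.d.\ design with $K=1$, under which the error is at least $c\sqrt{\cS_*/n}$ with probability at least $c$.
\end{enumerate}
\end{theorem}

Part (a) covers data-driven choices of $\lambda$, and it gives inconsistency when $K\asymp n$. Part (b) is the usual lower bound for group sparsity \cite{lounici}, transferred to our model. It applies to every estimator, whereas the loss in part (a) can be avoided.

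\begin{theorem}[Finite Sample Bound Free of the Feedback Term]\label{thm:new}
Given $B,H,\sigma,R,\kappa,b$, there are $L,\eta,\gamma,C_3,C_4$, depending only on these six numbers, with the following property. Let Assumptions~\ref{as:model} and \ref{as:design} hold with $K=\infty$ and $a=2\sqrt{\cS}/\gamma$. Suppose $\en{\beta_0}\le b$ and $n\ge C_4\cS$, and take $\lambda_*=C_3/\sqrt n$. Then \eqref{eq:iter} stops after $O(\log n)$ steps, and
\[
\en{\widetilde\beta-\beta_0}\le C_4\sqrt{\cS/n}
\]
with probability at least $1-\alpha-\exp(-n^{1/3})$.
\end{theorem}

Theorem~\ref{thm:new} needs no bound on the variation of the paths, no smoothness of $h_0$, and no uniform lower bound on the risk sets. The algorithm does not use $\cS$. For disjoint cliques, fixed $\alpha$ and equality in \eqref{eq:weights}, the rate matches Theorem~\ref{thm:lower}(b) whenever $\log p\lesssim d+\log(p/(sd))$, for instance when $sd\le\sqrt p$. On the design of Theorem~\ref{thm:lower}(a) with $K=n$, the error of $\widehat\beta$ is of constant order, while that of $\widetilde\beta$ is $O(n^{-1/2})$.

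\section{Conclusion and Discussions}\label{sec:conclusion}

When time-varying covariates respond to earlier outcomes, the squared error of the graph-regularized partial likelihood estimator acquires a term whose worst-case order is $K/n$. Comparing each failure only with its predecessors removes this term.

Several questions remain. Our constants grow quickly with the bound $B$ on the linear predictor, and the tuning constants depend on bounds that must be supplied. We have not optimized the power of $\kappa$ in the sample size. The weights in \eqref{eq:psi} were chosen to control bias, and we do not claim semiparametric efficiency. It would be useful to have an efficient version with confidence intervals, and to study both estimators numerically.

\appendix
\section{Proofs}

The letters $C,c$ denote positive constants that may change from line to line. In the lemmas they depend only on $B,H,\sigma,R$. Note that $\cS\ge\tau_{\min}^2\ge1+\log(1/\alpha)$. For processes $f=(f_i)$, write
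\[
N(f)=\sum_i\int f_i\,dN_i,\qquad A(f)=\sum_i\int f_iY_iw_i\,dH_0,\qquad M=N-A ,
\]
so that $(N+A)(1)\le Cn$. Predictability always refers to calendar time. Put
\[
F(v)=\Big\{\frac1n\sum_i\bar u_i(v)^2\Big\}^{1/2},\qquad\pn{v}=\en{v}+\gn{v}/\sqrt n .
\]
The function $F$ is a random seminorm. When $v$ is fixed, we write $u_i=v^\top x_i$ and $\tilde u_i=[u_i]_R$.

At any age, an at-risk subject belongs to $\mathcal P_i$ for at most $m$ at-risk subjects $i$. The number is exactly $m$ unless the subject is among the last $m$ at risk. Together with Jensen's inequality, this gives
\begin{equation}\label{eq:P}
(\sP f)^2\le\sP(f^2),\qquad\sum_iY_i(\sP|f|)_i\le\sum_iY_i|f_i|,\qquad
\Big|\sum_iY_i(f-\sP f)_i\Big|\le\max_{|I|=m}\sum_{i\in I}|f_i| .
\end{equation}

The first lemma concerns the norm. Its part (ii) is weak decomposability in the sense of \cite{vdg14}.

\begin{lemma}\label{lem:norm}
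For all $\xi,Z\in\R^p$:
\begin{enumerate}
\item[(i)] $Z^\top\xi\le\gn{\xi}\max_k\en{Z_{\cN_k}}/\tau_k$, $\ \tau_{\min}\en{\xi}\le\gn{\xi}$, and $\gn{\xi_J}\le\sqrt{\cS}\en{\xi}$. Setting coordinates to zero does not increase $\gn{\cdot}$.
\item[(ii)] $\gn{\beta_0}-\gn{\beta_0+\xi}\le\gn{\xi_J}-\gn{\xi_{J^c}}\le2\sqrt{\cS}\en{\xi}-\gn{\xi}$.
\item[(iii)] The unit vectors of $\cC(a)$ satisfy $\gn{v}\le4\sqrt{\cS}+a$. They contain a Euclidean $\epsilon$-net of cardinality at most $\exp\{C(\cS+a^2)/\epsilon^2\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the bound on $\gn{\xi_J}$, partition $J$ among the neighborhoods of an optimal cover and apply the Cauchy--Schwarz inequality. The rest of (i) is immediate from the definition.

For (ii), take an optimal decomposition of $\beta=\beta_0+\xi$. The terms whose neighborhoods meet $J_0$, restricted to $J_0$, decompose $\beta_{J_0}$. The other terms, restricted to $J^c$, decompose $\beta_{J^c}=\xi_{J^c}$. Hence
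\[
\gn{\beta}\ge\gn{\beta_0+\xi_{J_0}}+\gn{\xi_{J^c}}\ge\gn{\beta_0}-\gn{\xi_J}+\gn{\xi_{J^c}} .
\]
The second inequality in (ii) and the first claim in (iii) follow from (i) and the triangle inequality.

Let $Z$ be standard Gaussian. Gaussian concentration and \eqref{eq:weights} give $\E\max_k\en{Z_{\cN_k}}/\tau_k\le C$. By Sudakov's inequality \cite[Section 7.4]{vershynin}, a set $T$ has an $\epsilon$-net of log-cardinality at most $C\epsilon^{-2}(\E\sup_{v\in T}Z^\top v)^2$. With (i), this proves (iii).
\end{proof}

The next lemma is standard. Part (a) is a counting process form of an inequality in \cite{delyon}.

\begin{lemma}\label{lem:mart}
Let $f$ be predictable with bounded paths, and let $V,\nu>0$ be deterministic.
\begin{enumerate}
\item[(a)] $\PP\{|M(f)|>\sqrt{2V\nu},\ (N+A)(f^2)\le V\}\le2e^{-\nu}$.
\item[(b)] If $f$ is $\{0,1\}$-valued and $A(f)\le V$, then $\PP\{|M(f)|>2\sqrt{V\nu}+2\nu\}\le2e^{-\nu}$.
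\end{enumerate}
\end{lemma}

\begin{proof}
For predictable $g$ bounded above, the exponential supermartingale of a counting process \cite[Section VI.2]{bremaud} gives $\E\exp\{N(g)-A(e^g-1)\}\le1$. For (a), take $g=\theta f-\theta^2f^2/2$ and use $e^{y-y^2/2}\le1+y+y^2/2$. This gives $\E\exp\{\theta M(f)-\theta^2(N+A)(f^2)/2\}\le1$, and we choose $\theta=\pm\sqrt{2\nu/V}$. For (b), take $g=\theta f$ with $\theta=\pm\min\{1,\sqrt{\nu/V}\}$ and use $e^\theta-1-\theta\le\theta^2$.
\end{proof}

\begin{lemma}\label{lem:dual}
Let $\mathcal E$ be an event. Each conclusion below holds on $\mathcal E$, for all $v$, outside a set of probability $\alpha/4$.
\begin{enumerate}
\item[(a)] If a random vector $Z$ satisfies $\PP(\mathcal E\cap\{|v^\top Z|>\sqrt\nu\})\le3e^{-\nu}$ for all unit $v$ and all $\nu\ge1$, then $|v^\top Z|\le C\gn{v}$.
\item[(b)] If $\zeta$ is a predictable vector process with bounded paths, and $(N+A)\{(v^\top\zeta)^2\}\le CnF(v)^2$ for all $v$ on $\mathcal E$, then $|M(v^\top\zeta)|\le C\sqrt n\gn{v}$.
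\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take a $1/2$-net of the unit sphere of $\R^{\cN_k}$ with at most $5^{d_k}$ points, and use $\nu=5\tau_k^2$. We have $\sum_k3\cdot5^{d_k}e^{-5\tau_k^2}\le\alpha/4$. Outside that probability, $\en{Z_{\cN_k}}\le C\tau_k$ for all $k$, and Lemma~\ref{lem:norm}(i) applies.

For (b), Assumption~\ref{as:design}(1) gives, for unit $v$,
\begin{equation}\label{eq:F}
\PP\{nF(v)^2>\sigma^2(n+\nu)\}\le e^{-\nu}.
\end{equation}
Therefore $|M(v^\top\zeta)|\le C\sqrt{n\nu}$ on $\mathcal E$, outside probability $3e^{-\nu}$. For $\nu\le n$ this follows from Lemma~\ref{lem:mart}(a). For $\nu>n$ it follows from $M(f)^2\le(N+A)(1)\,(N+A)(f^2)$. Now apply (a).
\end{proof}

The curvature needed for both estimators will come from
\[
X(v)=\frac1n\int\sum_iY_i(\tilde u-\sP\tilde u)_i^2\,dH_0 .
\]

\begin{lemma}\label{lem:design}
Suppose $n\ge C(\cS+a^2)/\kappa^3$. Outside probability $\alpha/4$, we have $F(v)\le4\sigma\pn{v}$ for all $v$. On the same event, every unit vector $v\in\cC(a)$ satisfies $\pn{v}\le2$ and $X(v)\ge\kappa/4$.
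\end{lemma}

\begin{proof}
For $\mathcal K\subseteq\{1,\dots,p\}$ put $T(\mathcal K)=\sum_{k\in\mathcal K}\tau_k^2$. Apply \eqref{eq:F} with $\nu=n+2T(\mathcal K)$ on a $1/2$-net of the unit vectors supported on $\bigcup_{k\in\mathcal K}\cN_k$. The total failure probability is at most $e^{-n}\prod_k(1+5^{d_k}e^{-2\tau_k^2})\le e^{1-n}$. Outside it, for every $\mathcal K$ and every $v$ with that support,
\[
F(v)^2\le8\sigma^2\{1+T(\mathcal K)/n\}\en{v}^2 .
\]

We pass to all vectors by Maurey's sampling argument. Let $\pn{v}=1$, and let $(V^{(k)})$ be an optimal decomposition of $v$. Put $k$ in $\mathcal K$ independently with probability $q_k=\min\{1,\sqrt n\en{V^{(k)}}/\tau_k\}$, and set $v'=\sum_{k\in\mathcal K}V^{(k)}/q_k$. Taking expectations over $\mathcal K$ only,
\[
\E v'=v,\qquad\E\en{v'}^2\le\en{v}^2+\gn{v}/\sqrt n\le1,\qquad\E T(\mathcal K)\le\sqrt n\gn{v}\le n .
\]
Convexity and the Cauchy--Schwarz inequality give $F(v)\le\E F(v')\le4\sigma$.

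Now fix a unit $v\in\cC(a)$. Lemma~\ref{lem:norm}(iii) gives $\pn{v}\le2$. For fixed $t$, the variable $\chi_i=Y_i(\tilde u-\sP\tilde u)_i^2$ lies in $[0,4R^2]$ and is $\mathcal G_i(t)$-measurable, while $(\sP\tilde u)_i$ is $\mathcal G_{i-1}(t)$-measurable. Assumption~\ref{as:design}(3) and Hoeffding's lemma give, for $\theta>0$,
\[
\E\exp\Big\{\theta\Big(n\iota_v(t)-\sum_i\chi_i\Big)\Big\}\le\exp(2\theta^2R^4n).
\]
By Jensen's inequality for $dH_0/H_0(1)$, we get $\E e^{\theta n(\kappa-X(v))}\le\exp(2\theta^2H^2R^4n)$. Hence $\PP\{X(v)<\kappa/2\}\le e^{-c\kappa^2n}$. By \eqref{eq:P},
\[
|X(v)^{1/2}-X(v')^{1/2}|\le2\sqrt H\,F(v-v')\le C\{\en{v-v'}+(\sqrt{\cS}+a)/\sqrt n\}
\]
for unit $v,v'\in\cC(a)$. A union bound over the net of Lemma~\ref{lem:norm}(iii), with $\epsilon=c\sqrt\kappa$, completes the proof.
\end{proof}

The last lemma controls integrands that are not predictable. It is a chaining argument with brackets, of the kind developed for counting processes in \cite{vdg95}.

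\begin{lemma}\label{lem:bv}
Let $\nu\ge1$. Outside probability $e^{-\nu}$, for all $K\in[1,\infty)$ and all $g$ of bounded variation,
\[
\Big|\int g\,d\bar M\Big|\le C\sqrt{n(K+\nu)}\,\big\{\Vert g\Vert_\infty+\TV(g)/K\big\}.
\]
\end{lemma}

\begin{proof}
For each integer $k\ge1$, take nested partitions of $(0,1]$ into $k2^r$ intervals of equal $H_0$-mass, $r=0,1,\dots$, called cells of level $r$. There are at most $e^{2k(r+1)}$ unions $D$ of at most $2k$ cells of level $r$, and each has $A(\one_D)\le Cn2^{-r}$. Apply Lemma~\ref{lem:mart}(b) with $5(k+\nu)(r+1)$ in place of $\nu$. Outside probability $e^{-\nu}$, for all $k$, $r$ and $D$,
\begin{equation}\label{eq:cells}
|\bar M(D)|\le C\sqrt{n2^{-r}(k+\nu)(r+1)}+C(k+\nu)(r+1).
\end{equation}

We claim that every union $E$ of at most $k$ intervals satisfies
\begin{equation}\label{eq:sets}
|\bar M(E)|\le C\sqrt{n(k+\nu)} .
\end{equation}
This is trivial if $k+\nu>n$. Otherwise, let $E_r$ be the union of the cells of level $r$ that meet $E$. At most $2k$ cells of each level meet both $E$ and its complement. Thus \eqref{eq:cells} applies to $D_0=E_0$ and to $D_r=E_{r-1}\setminus E_r$, and $A(\one_{E_r\setminus E})\le Cn2^{-r}$. With $r_*=\lceil\frac12\log_2\{n/(k+\nu)\}\rceil$,
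\[
\bar M(E)\le\sum_{r\le r_*}|\bar M(D_r)|+Cn2^{-r_*}\le C\sqrt{n(k+\nu)}+C(k+\nu)(r_*+1)^2\le C\sqrt{n(k+\nu)} .
\]
For the other direction, write $-\bar M(E)=\bar M(E^c)-\bar M((0,1])$. The set $E^c$ is a union of at most $k+1$ intervals, and \eqref{eq:cells} applies to $(0,1]$ with $r=0$. This proves \eqref{eq:sets}.

Let $g$ be a step function with $\Vert g\Vert_\infty\le1$ and $\TV(g)\le K$. Then $g+1=\int_{-1}^1\one\{g>y\}\,dy$. The set $\{g>y\}$ is a union of $k(y)$ intervals, with $\int_{-1}^1k(y)\,dy\le2+K$. The claim for $g$ follows from \eqref{eq:sets} and concavity of the square root. Finally, a function of bounded variation is a uniform limit of step functions with no larger supremum norm or variation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pl}]
Constants may now depend also on $\pi$. We combine a score bound with restricted strong convexity, following the scheme of \cite{negahban}. Work on the event $\inf_t\sum_iY_i\ge\pi n$, intersected with the events of Lemma~\ref{lem:dual}(b) for $\zeta=x$, of Lemma~\ref{lem:design}, and of Lemma~\ref{lem:bv} for $\nu=\log(4/\alpha)$.

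\emph{The score.} We have $cn\le W\le Cn$ and $\TV(Y_iw_i)\le CK$, so $\TV(1/W)\le CK/n$. The function $\sum_iY_iw_iu_i$ has supremum norm at most $CnF(v)$ and variation at most $CKnF(v)$. Hence
\[
\Vert v^\top\bar x\Vert_\infty+\TV(v^\top\bar x)/K\le CF(v)\le C\pn{v}.
\]
Since $K+\nu\le\min\{n,\,K-1+3\tau_{\min}^2\}$, we have $\sqrt{K+\nu}\,\pn{v}\le a\en{v}+3\gn{v}$. By \eqref{eq:score}, for $C_1$ large enough,
\begin{equation}\label{eq:scorebound}
|v^\top\nabla\ell(\beta_0)|/n\le\tfrac\lambda2\big(\gn{v}+a\en{v}\big)\quad\text{for all }v .
\end{equation}

\emph{The basic inequality.} Suppose $\widehat\beta\ne\beta_0$. Let $v$ be the unit vector in the direction of $\widehat\beta-\beta_0$, let $\theta=\min\{1,\en{\widehat\beta-\beta_0}\}$, and put
\[
\mathcal D=\{\ell(\beta_0)+\theta v^\top\nabla\ell(\beta_0)-\ell(\beta_0+\theta v)\}/n\ge0 .
\]
By convexity, the objective in \eqref{eq:pl} is no larger at $\beta_0+\theta v$ than at $\beta_0$. Lemma~\ref{lem:norm}(ii) and \eqref{eq:scorebound} then give $\mathcal D\le\frac{\lambda\theta}2(3\gn{v_J}-\gn{v_{J^c}}+a)$. Therefore
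\begin{equation}\label{eq:basic}
v\in\cC(a),\qquad\mathcal D\le2\lambda\theta\sqrt{\cS+K}.
\end{equation}

\emph{Curvature.} Let $\phi(y)=e^y-1-y$ and $\bar N=\sum_iN_i$. Direct minimization over $y$ shows that
\[
n\mathcal D=\int\min_{y\in\R}\sum_i\frac{Y_iw_i}{W}\,\phi\{\theta(u_i-y)\}\,d\bar N .
\]
The number $\tilde u_i-[y]_R$ lies between $0$ and $u_i-y$, so $\phi\{\theta(u_i-y)\}\ge\frac12e^{-2R}\theta^2(\tilde u_i-[y]_R)^2$. Hence
\[
\mathcal D\ge\frac{c\theta^2}n\int q\,d\bar N,\qquad q(t)=\min_{|y|\le R}\frac1n\sum_iY_i(\tilde u_i-y)^2 .
\]
We have $0\le q\le R^2$ and $\TV(q)\le n^{-1}\sum_i\{4R^2\TV(Y_i)+4R\,\TV(u_i)\}\le CK$. Since $d\bar N=W\,dH_0+d\bar M$, Lemma~\ref{lem:bv} gives
\[
\frac1n\int q\,d\bar N\ge c\int q\,dH_0-C\sqrt{(K+\nu)/n}.
\]
For $|y|\le R$, write
\[
(\tilde u-\sP\tilde u)_i=(\tilde u_i-y)-\{\sP(\tilde u-y)\}_i+y(1-|\mathcal P_i|/m).
\]
Among the subjects at risk, the last term vanishes except for the first $m$. By \eqref{eq:P},
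\[
\kappa/4\le X(v)\le6\int q\,dH_0+3HR^2m/n .
\]
For $C_2$ large, these inequalities give $\mathcal D\ge c\kappa\theta^2$. With \eqref{eq:basic}, we obtain $\theta\le C\kappa^{-1}\sqrt{(\cS+K)/n}<1$. Thus $\theta=\en{\widehat\beta-\beta_0}$, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All constants here are absolute. In both parts $h_0\equiv1$, and subjects are followed until failure or age $1$.

(a) A first cohort of $\lceil n/2\rceil$ subjects enters at time $0$, with independent constant Bernoulli$(1/2)$ covariates. The others enter at time $1$. Let $\bar M_1$ and $\bar M_2$ be the contributions of the two cohorts to $\bar M$, and let $I_k=((k-1)/K,k/K]$ for $k=1,\dots,K$. Every member of the second cohort receives the covariate
\[
\varepsilon(t)=\varepsilon_k:=\one\{\bar M_1(I_k)>0\},\qquad t\in I_k .
\]
The assumptions hold with $B=H=R=1$ and $\sigma=3$. The first cohort alone gives $\kappa=e^{-e}/8$.

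Let $n_0(t)$ and $n_1(t)$ be the numbers at risk in the first cohort with covariate $0$ and $1$, and let $n_2(t)$ be the number at risk in the second. Given the first cohort, members of the second survive independently with probability at least $e^{-e}$. So $n_2(1)\ge cn$ with probability at least $0.9$ when $K_0$ is large. We can write $\bar x=g_0+\varepsilon g_1$, where
\[
g_0=\frac{en_1}{n_0+en_1+n_2},\qquad g_1=\frac{n_0+n_2}{n_0+en_1+n_2}-\frac{n_0}{n_0+en_1+en_2}.
\]
The three counts are monotone. Hence, on the event $n_2(1)\ge cn$, we have $g_1\ge c$ and $\TV(g_0)+\TV(g_1)\le C$. It follows that
\[
g=\bar x-\sum_k\varepsilon_k\,g_1(k/K)\one_{I_k}
\]
satisfies $\Vert g\Vert_\infty+\TV(g)\le C$. By Lemma~\ref{lem:bv}, applied to the first cohort, outside a further probability $0.1$,
\[
\int\bar x\,d\bar M_1\ge cT-C\sqrt n,\qquad T=\sum_k\bar M_1(I_k)_+ .
\]
The terms $M(x)$ and $\int\bar x\,d\bar M_2$ have bounded predictable integrands, because the first cohort is complete at time $1$. By Lemma~\ref{lem:mart}(a), both are at most $C\sqrt n$ in absolute value outside probability $0.1$.

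Each $Z=\bar M_1(I_k)$ is a sum of $\lceil n/2\rceil$ i.i.d.\ bounded centered variables with variance of order $1/K$. Since $K\le n$, we have $\E Z^2\asymp n/K$ and $\E Z^4\le C(n/K)^2$. H\"older's inequality gives
\[
2\E Z_+=\E|Z|\ge(\E Z^2)^{3/2}(\E Z^4)^{-1/2}\ge c\sqrt{n/K}.
\]
Thus $\E T\ge c\sqrt{nK}$. Changing one subject changes $T$ by at most $2(1+e)$, so $\operatorname{Var}T\le Cn$ by the Efron--Stein inequality.

For $K_0$ large, Chebyshev's inequality and \eqref{eq:score} now show that, with probability at least $1/2$, both $n_2(1)\ge cn$ and $\ell'(1)\le-c\sqrt{nK}$ hold. We may take $c\le1/2$. Since $0\le-\ell''\le n/4$, the derivative $\ell'$ is negative on $[1-c\sqrt{K/n},\infty)$. For every $\lambda$, the objective in \eqref{eq:pl} is strictly increasing on this half-line, which proves (a).

(b) The unit vectors supported on $s$ cliques contain at least $\max\{2,e^{c\cS_*}\}$ points at mutual distance at least $c$. This follows from the Varshamov--Gilbert bound, as in \cite{lounici}. One applies it to the signs within $s$ fixed cliques if $d\ge\log(p/(sd))$, and to the choice of cliques otherwise. Scale these points by $\epsilon=(c'\cS_*/n)^{1/2}$, with $c'$ small.

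First let the covariates be constant in time, with independent Rademacher coordinates. Censoring does not increase Kullback--Leibler divergence, so the divergence between the laws of the data at two of the points is at most
\[
n\,\E\phi\{(\beta'-\beta)^\top x\}\le n(e^{2\epsilon^2}-1)\le4c'\cS_* .
\]
By Le Cam's or Fano's inequality \cite[Chapter 2]{tsybakov}, every estimator errs by at least $c\epsilon$ at one of the points with probability at least $c_0$. Here $c_0>0$ does not depend on $c'$, once $c'$ is small.

Now replace $x_i$ by $0$ whenever $|\beta_0^\top x_i|>1$. This changes the law of the data by at most $2n\exp\{-1/(2\epsilon^2)\}\le2n^{1-1/(2c')}\le c_0/2$ in total variation. The new design has $B=1$ and is sub-Gaussian. The original covariates satisfy $\E(v^\top x)^4\le3$ for unit $v$, and replacement is rare. Hence the new ones satisfy $\operatorname{Var}([v^\top x]_R)\ge1/2$ for an absolute $R$, and Assumption~\ref{as:design}(3) holds with $\kappa=e^{-e}/2$.
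\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:new}]
Constants may now depend on $B,H,\sigma,R,\kappa,b$. We take $L=B+2b\rho$, with $\rho\ge R$ chosen in Step 3. The constants are fixed in the order $c_1,c_2,\rho,\Lambda,\eta,\gamma,C_3,C_4$. Only $C_4$ has to take account of the size of $a/\sqrt{\cS}$. Work on the event of Lemma~\ref{lem:design}.

\emph{Step 1: No subject is used too often.} For fixed $j$, the predictable indicator $f_i=\one\{j\in\mathcal P_i\}$ has $A(f)\le me^BH$. Apply Lemma~\ref{lem:mart}(b) with $\nu=m+\log(2n)\le Cm$. On an event $\mathcal E$ of probability at least $1-e^{-m}$, each $j$ belongs to the comparison sets of at most $Cm$ failures. Consequently, on $\mathcal E$,
\begin{equation}\label{eq:mult}
(N+A)(f+\sP f)\le C_0\sum_i\sup_tf_i(t)\quad\text{for all }f\ge0,
\end{equation}
where $C_0$ depends only on $B$ and $H$. From now on we work on $\mathcal E$.

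The map $y\mapsto e^{-[y]_L}$ is $e^L$-Lipschitz. By the Cauchy--Schwarz inequality, \eqref{eq:P} and \eqref{eq:mult}, there is a constant $\Lambda\ge1$ such that, for all $v,\beta,\beta'$,
\begin{equation}\label{eq:lip}
|v^\top\{\Psi(\beta)-\Psi(\beta')\}|\le Ce^LF(v)F(\beta-\beta')\le\Lambda\pn{v}\pn{\beta-\beta'}.
\end{equation}

\emph{Step 2: The value at $\beta_0$.} Since $L\ge B$,
\[
n\,v^\top\Psi(\beta_0)=M(v^\top z/w)+\int\sum_iY_i\,v^\top z_i\,dH_0 .
\]
By \eqref{eq:mult}, Lemma~\ref{lem:dual}(b) applies to the first term. By \eqref{eq:P}, the second is at most $H\max_{|I|=m}\sum_{i\in I}\bar u_i(v)$ in absolute value. For unit $v$ and $\nu\ge1$, Assumption~\ref{as:design}(1) and a union bound over $I$ show that this is at most
\[
H\sigma\sqrt{m\{m\log(2n)+\nu\}}\le C\sqrt{n\nu}
\]
outside probability $e^{-\nu}$. So Lemma~\ref{lem:dual}(a) applies to the second term. Outside probability $\alpha/2$,
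\begin{equation}\label{eq:noise}
|v^\top\Psi(\beta_0)|\le C\gn{v}/\sqrt n\quad\text{for all }v.
\end{equation}

\emph{Step 3: The increments of $\Psi$ point toward $\beta_0$.} Put $\Gamma(\xi)=\Psi(\beta_0+\xi)-\Psi(\beta_0)$, $c_1=e^{-2bR}/2$ and $c_2=c_1\kappa/16$. We show that, outside probability $\alpha/4$,
\begin{equation}\label{eq:mono}
\xi^\top\Gamma(\xi)\le-c_2\en{\xi}^2\quad\text{for all }\xi\in\cC(a)\text{ with }n^{-1/2}\le\en{\xi}\le2b .
\end{equation}

Fix a unit $v\in\cC(a)$ and $\theta\in(0,2b]$. Let $\psi(u)=(1-e^{-\theta[u]_\rho})/\theta$, and define
\[
f_i=(u-\sP u)_i\,\frac{e^{-[\beta_0^\top x_i+\theta u_i]_L}-w_i^{-1}}{\theta},\qquad
f_i^\circ=-(u-\sP u)_i\,\frac{\psi(u_i)}{w_i}.
\]
Then $\Delta(\theta,v):=\theta^{-1}v^\top\Gamma(\theta v)=N(f)/n$, and $f_i=f_i^\circ$ wherever $|u_i|\le\rho$.

We first bound $A(f^\circ)$. The function $\psi$ is nondecreasing, with $\psi(0)=0$ and $\psi'\ge2c_1$ on $(-R,R)$. Let $\Phi(u)=\int_0^u\psi\ge0$. For all real $u$ and $y$,
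\begin{equation}\label{eq:convex}
(u-y)\psi(u)-\Phi(u)+\Phi(y)=\int_y^u\{\psi(u)-\psi(y')\}\,dy'\ge c_1([u]_R-[y]_R)^2 .
\end{equation}
At a fixed age, list the values $u_i$ of the subjects at risk in order of entry as $u_{(1)},u_{(2)},\dots$, and put $u_{(j)}=0$ for $j\le0$. Apply \eqref{eq:convex} with $(u,y)=(u_{(j)},u_{(j-l)})$, sum over $j$, and average over $l=1,\dots,m$. For each $l$, the sum $\sum_j\{\Phi(u_{(j)})-\Phi(u_{(j-l)})\}$ telescopes to a nonnegative number. Jensen's inequality on the right side gives
\[
\sum_iY_i(u-\sP u)_i\,\psi(u_i)\ge c_1\sum_iY_i(\tilde u-\sP\tilde u)_i^2 .
\]
Integrating against $dH_0$, we obtain $A(f^\circ)\le-c_1nX(v)\le-4c_2n$.

Next we truncate. Let $Q_i=\max\{u_i^2,(\sP(u^2))_i\}$, so that $|f_i|,|f_i^\circ|\le2e^LQ_i$. Put $f_i'=f_i\one\{Q_i\le\rho^2\}$ and $\omega_i=(u_i^2-\rho^2/2)_+$. By convexity,
\[
|f_i-f_i'|,\ |f_i^\circ-f_i'|\le4e^L(Q_i-\rho^2/2)_+\le4e^L(\omega+\sP\omega)_i .
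\]
With $T=\sum_i(\bar u_i(v)^2-\rho^2/2)_+$, inequality \eqref{eq:mult} yields
\[
N(f)\le A(f^\circ)+M(f')+4C_0e^LT .
\]
Let $\delta=\exp\{-\rho^2/(2\sigma^2)\}$. Since $T=\max_I\sum_{i\in I}(\bar u_i(v)^2-\rho^2/2)$, Assumption~\ref{as:design}(1) gives $\E e^{T/\sigma^2}\le(1+2\delta)^n$. Hence $T\le3\sigma^2\delta n$ outside probability $e^{-\delta n}$. As $\rho\to\infty$ we have $e^L\delta\to0$, so we can fix $\rho$ with $12C_0\sigma^2e^L\delta\le c_2$.

The process $f'$ is predictable and bounded by $2e^L\rho^2$. By Lemma~\ref{lem:mart}(a), $M(f')\le c_2n$ outside probability $2e^{-cn}$. Altogether, $\Delta(\theta,v)\le-2c_2$ outside probability $3e^{-cn}$.

Finally, let $v,v'\in\cC(a)$ be unit vectors, and let $\theta'\le\theta\le(1+\epsilon)\theta'$. Then \eqref{eq:lip} gives
\[
|\Delta(\theta,v)-\Delta(\theta',v')|\le4\Lambda\pn{v-v'}+8\Lambda\epsilon .
\]
This is at most $c_2$ when $\en{v-v'}\le\epsilon$, provided $\epsilon$ is a small constant and $C_4$ is large. Take the net of Lemma~\ref{lem:norm}(iii) for $v'$ and a geometric grid in $[n^{-1/2},2b]$ for $\theta'$. There are at most $Ce^{C(\cS+a^2)}\log n$ pairs. For $C_4$ large, a union bound proves \eqref{eq:mono}.

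\emph{Step 4: The iteration.} The events used so far hold together with probability at least $1-\alpha-e^{-m}$, and the rest of the argument is deterministic. Set
\[
\eta=\frac{c_2}{32\Lambda^2},\qquad\gamma=\frac{\eta c_2}{32},\qquad r_j=\frac{2\lambda_j\sqrt{\cS}}{\gamma},\qquad\xi^{(j)}=\beta^{(j)}-\beta_0 .
\]
We prove by induction that every iterate satisfies
\begin{equation}\label{eq:ind}
\en{\xi^{(j)}}\le r_j,\qquad\gn{\xi^{(j)}}\le r_j\sqrt{\cS}/\gamma .
\end{equation}
For $j=0$ this follows from $\en{\beta_0}\le b$ and Lemma~\ref{lem:norm}(i). Assume it for some $j$ with $\lambda_j\ge C_3/\sqrt n$, where $C_3\ge1$. Write $\xi=\xi^{(j)}$, $\xi'=\xi^{(j+1)}$ and $r=r_j$.

For $C_4$ large we have $\pn{\xi}\le2r$, so \eqref{eq:lip} gives $v^\top\Gamma(\xi)\le2\Lambda r(\en{v}+\gn{v}/\sqrt n)$ for all $v$. The right side is the support function of a sum of two compact convex sets. Therefore $\Gamma(\xi)=g+g'$, where
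\[
\en{g}\le2\Lambda r,\qquad|v^\top g'|\le2\Lambda r\gn{v}/\sqrt n\quad\text{for all }v .
\]

If $\en{\xi}\le r/2$, then $\en{\xi+\eta g}\le3r/4$. Otherwise $\gn{\xi}\le a\en{\xi}$ and $n^{-1/2}\le\en{\xi}\le2b$, so \eqref{eq:mono} applies. For $C_4$ large it gives
\[
\xi^\top g\le-c_2r^2/4+2\Lambda\gamma^{-1}r^2\sqrt{\cS/n}\le-c_2r^2/8 ,
\]
and hence $\en{\xi+\eta g}^2\le(1-\eta c_2/4+4\eta^2\Lambda^2)r^2=(1-4\gamma)r^2$. In both cases,
\[
\en{\xi+\eta g}\le(1-2\gamma)r .
\]

The point $\beta_0$ is feasible in \eqref{eq:iter}. The optimality condition and Lemma~\ref{lem:norm}(ii) give
\[
\en{\xi'}^2\le(\xi+\eta g)^\top\xi'+\eta\{\Psi(\beta_0)+g'\}^\top\xi'+\lambda_j\big(2\sqrt{\cS}\en{\xi'}-\gn{\xi'}\big).
\]
By \eqref{eq:noise}, the middle term is at most $\eta(C+2\Lambda r)\gn{\xi'}/\sqrt n$. This is at most $\lambda_j\gn{\xi'}/2$ once $C_3$ and $C_4$ are large. Since $2\lambda_j\sqrt{\cS}=\gamma r$, we obtain
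\[
\en{\xi'}^2+\tfrac12\lambda_j\gn{\xi'}\le(1-\gamma)r\en{\xi'}=r_{j+1}\en{\xi'}.
\]
Thus $\en{\xi'}\le r_{j+1}$ and $\gn{\xi'}\le r_{j+1}^2/(2\lambda_j)\le r_{j+1}\sqrt{\cS}/\gamma$. This proves \eqref{eq:ind} for $j+1$.

The last iterate has $\lambda_j<C_3/\sqrt n$, so $\en{\widetilde\beta-\beta_0}\le(2C_3/\gamma)\sqrt{\cS/n}$. It is reached after $O(\log n)$ steps because $\lambda_j$ decreases geometrically.
\end{proof}

\end{document}
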